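# A Short Proof That Modified Regret Matching Leads to Correlated Equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hart and Mas-Colell showed that players who observe only their own actions and payoffs can reach the set of correlated equilibria, in empirical frequencies, by a reinforcement rule called modified regret matching. We prove their theorem in four short steps, using only the strong law for martingale differences. The proof allows experimentation to decay like $t^{-\gamma}$ for every $\gamma<1$, where the original required $\gamma<1/4$.

## 1 Introduction

Correlated equilibrium (Aumann [1974]) is a condition on the joint distribution of the players' actions, and it can arise among players none of whom observes that distribution. This is the message of Hart and Mas-Colell [2001], referred to below as [HM01]. Each player estimates his regrets from his own payoffs, leaves his current action with probabilities proportional to these estimates, and occasionally experiments. The empirical distribution of play then approaches the set of correlated equilibria almost surely.

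The rule is simple, but its analysis takes fourteen steps and relies on two lemmas from Hart and Mas-Colell [2000], referred to as [HM00]. The purpose of this paper is to give a short and self-contained proof.

The proof rests on two observations. First, the estimated regrets can be removed at the outset: up to a vanishing error, each player moves by a transition matrix that depends continuously on the empirical distribution. Second, the regrets are bounded, along every path, by the time average of a continuous function of the empirical distribution and the current actions. Time averages ignore vanishing errors, so we never need to know how fast an error vanishes.

Section 2 describes the procedure and states the theorems. Section 3 compares the argument with earlier ones and records what it borrows. The whole proof is in Section 4.

## 2 Model and results

Let $\Gamma$ be a game with a finite set of players $N$. Player $i$ has a finite action set $S^i$ with $m^i\ge2$ elements (a player with one action can be ignored) and a payoff function $u^i$ on $S:=\prod_{\ell\in N}S^\ell$. Fix $M^i>0$ with $|u^i|\le M^i$. We write $s=(s^i,s^{-i})$, and $\Delta(S)$ for the set of probability distributions on $S$.

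For $z\in\Delta(S)$ and distinct $j,k\in S^i$, put

$$
D^i_z(j,k):=\sum_{s:\,s^i=j}z(s)\big(u^i(k,s^{-i})-u^i(s)\big),\qquad R^i_z(j,k):=\big[D^i_z(j,k)\big]^+ ,
$$

where $[x]^+:=\max\{x,0\}$. The numbers $R^i_z(j,k)$ are the *regrets* at $z$, and they lie in $[0,2M^i]$. The distribution $z$ is a *correlated $\varepsilon$-equilibrium* if all regrets of all players are at most $\varepsilon$. It is a *correlated equilibrium* if they are all zero.

The game is played at times $t=1,2,\dots$. Given the history $h_{t-1}=(s_1,\dots,s_{t-1})$, the players draw their actions $s^i_t$ independently, with probabilities $p^i_t$. The *empirical distribution* $z_t$ assigns to each $s\in S$ the fraction of the first $t$ periods in which $s$ was played. We abbreviate $D^i_{z_t}$ and $R^i_{z_t}$ to $D^i_t$ and $R^i_t$.

Player $i$ cannot compute $D^i_t(j,k)$ from his own actions and realized payoffs, so he uses the estimate

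$$
C^i_t(j,k):=\frac1t\sum_{\tau\le t:\,s^i_\tau=k}\frac{p^i_\tau(j)}{p^i_\tau(k)}\,u^i(s_\tau)-\frac1t\sum_{\tau\le t:\,s^i_\tau=j}u^i(s_\tau).
$$

Its positive part is the *modified regret*. Fix parameters

$$
\mu^i>2M^i(m^i-1),\qquad 0<\delta^i<1,\qquad 0\le\gamma^i<1,
$$

and let $\delta^i_t:=\delta^i/t^{\gamma^i}$. *Modified regret matching* starts from any strictly positive $p^i_1$. After playing $j=s^i_t$, player $i$ switches to $k\ne j$ with probability

$$
p^i_{t+1}(k):=(1-\delta^i_t)\min\left\{\frac{[C^i_t(j,k)]^+}{\mu^i},\frac1{m^i-1}\right\}+\frac{\delta^i_t}{m^i},\tag{1}
$$

and otherwise repeats $j$. Every action, including $j$, thus has probability at least $\delta^i_t/m^i$.

The first result concerns constant experimentation.

**Theorem 1.** *Let $\gamma^i=0$ for all $i$. For each $\varepsilon>0$ there is $\delta_0>0$ such that, if all players follow (1) with $\delta^i<\delta_0$, then the distance from $z_t$ to the set of correlated $\varepsilon$-equilibria of $\Gamma$ tends to zero almost surely.*

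The second, which is the main result, concerns vanishing experimentation.

**Theorem 2.** *Let $0<\gamma^i<1$ for all $i$. If all players follow (1), then the distance from $z_t$ to the set of correlated equilibria of $\Gamma$ tends to zero almost surely.*

These are Theorems 1 and 2 of [HM01], with parameters that may differ across players and with $\gamma^i<1/4$ relaxed to $\gamma^i<1$. Step 4(ii) below also recovers, with an explicit constant, the bound of order $\sqrt{\delta^i}$ obtained there for the limiting regrets under constant experimentation.

## 3 Discussion

### (a) What is saved

The proof in [HM01] tracks the modified regrets, which have no uniform bound, and passes to the true regrets in its last step. It cuts time into blocks of growing length and compares play in each block with an auxiliary Markov chain. The resulting errors involve powers of $1/\delta^i_t$ and must be balanced against the block length. That balance is the source of the condition $\gamma<1/4$.

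Here the passage to the true regrets comes first, and all the functions considered afterwards are bounded and continuous. We compare transition probabilities for one period only. There are no blocks, no auxiliary process and no exponents to choose.

### (b) Related work

Several ingredients are borrowed, although each is proved below.

The martingale computation in Step 1 is that of [HM01, Steps 10 and 11]. Step 2 is a form of the classical Krylov–Bogolyubov argument that time averages are invariant. The same idea underlies the invariant-measure approach to stochastic approximation of Kushner and Shwartz [1984] and Borkar [2006].

Step 3 uses the fact that consecutive high powers of a stochastic matrix with positive diagonal are close. The idea of combining this fact with independence across players is due to [HM00] (Step M7 there; see also [HM01, Step 8]). We derive the fact by a standard variance computation, in the spirit of the $\sqrt n$-lemma of Chernoff [1968].

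The quadratic potential in Step 4 comes from Blackwell [1956], and its application to these regrets from [HM00]. Our contribution is the reduction of the theorem to an identity between time averages, which lets these ingredients be joined without rate estimates.

Among later studies, Cahn [2004] extends the result of [HM00] to more general regret-based rules and opponents. Benaïm, Hofbauer and Sorin [2006] analyze no-regret procedures through differential inclusions. Benaïm and Raimond [2008] and Bravo and Faure [2013] treat other learning rules that depend on the last action. They combine differential inclusions with estimates on invariant distributions and on solutions of the Poisson equation. None of these tools is needed here, and our limiting transition matrices may be reducible.

### (c) The range of the exponent

Theorem 2 is false for $\gamma>1$. Take a single player with two actions, paying $1$ and $2$. As long as he has used only the first, $C_t(1,2)=-1$, so he switches with probability $\delta_t/2$. These probabilities are summable, and hence with positive probability he plays the inferior action forever. We make no claim about $\gamma=1$.

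## 4 Proof

Both theorems come from one argument. For random sequences $(x_t)$ and $(y_t)$, write

$$
x_t\sim y_t\qquad\text{if}\qquad \frac1t\sum_{\tau\le t}(x_\tau-y_\tau)\to0\ \text{ a.s.}
$$

This is an equivalence relation, and it holds whenever $x_t-y_t\to0$ a.s. We use the following standard result (Loève [1978, Theorem 32.1.E]).

**Strong law.** *If $X_t$ is a function of $h_t$, $\mathbf E[X_t\mid h_{t-1}]=0$ for all $t$, and $\sum_t\mathbf E[X_t^2]/t^2<\infty$, then $X_t\sim0$.*

Let $\delta^i_\infty:=\lim_t\delta^i_t$. This is $\delta^i$ in Theorem 1 and $0$ in Theorem 2. For $z\in\Delta(S)$, let $\Pi^i_z$ be the matrix on $S^i$ with row sums $1$ and off-diagonal entries

$$
\Pi^i_z(j,k):=(1-\delta^i_\infty)\frac{R^i_z(j,k)}{\mu^i}+\frac{\delta^i_\infty}{m^i}.\tag{2}
$$

Since regrets are at most $2M^i$, its diagonal entries satisfy

$$
\Pi^i_z(j,j)\ \ge\ a^i:=(1-\delta^i_\infty)\left(1-\frac{2M^i(m^i-1)}{\mu^i}\right),\qquad 0<a^i<1.\tag{3}
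$$

Thus $\Pi^i_z$ is a stochastic matrix, and it is continuous in $z$.

Let $\mathcal C$ be the space of continuous real functions on $\Delta(S)\times S$, with the maximum norm $\|\cdot\|$. Define linear operators $P_i$ and $P$ on $\mathcal C$ by

$$
\begin{aligned}
(P_if)(z,s)&:=\sum_{k\in S^i}\Pi^i_z(s^i,k)\,f\big(z,(k,s^{-i})\big),\\
(Pf)(z,s)&:=\sum_{\sigma\in S}\Big(\prod_{\ell\in N}\Pi^\ell_z(s^\ell,\sigma^\ell)\Big)f(z,\sigma).
\end{aligned}
$$

Both leave $z$ fixed. Under $P_i$ only player $i$ moves, and under $P$ everybody does. The operators $P_i$ do not increase the norm, and their product, in any order, is $P$.

Finally, put

$$
\rho^i_t:=\sum_{j\ne k}R^i_t(j,k)^2,\qquad
G^i(z,s):=\sum_{k\ne s^i}R^i_z(s^i,k)\big(u^i(k,s^{-i})-u^i(s)\big).
$$

The four steps are the following. They hold for every $i\in N$ and $f\in\mathcal C$.

- **Step 1:** $\quad p^i_{t+1}(k)-\Pi^i_{z_t}(s^i_t,k)\to0$ a.s., for every $k\in S^i$.

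- **Step 2:** $\quad f(z_t,s_t)\sim(Pf)(z_t,s_t)$.

- **Step 3:** $\quad f(z_t,s_t)\sim(P_if)(z_t,s_t)$.

- **Step 4:**

$$
\textbf{(i)}\ \ \rho^i_t\le\frac2t\sum_{\tau\le t}G^i(z_\tau,s_\tau).\qquad\quad
\textbf{(ii)}\ \ \limsup_{t\to\infty}\rho^i_t\le\frac{4\mu^iM^i\delta^i_\infty}{1-\delta^i_\infty}\ \text{ a.s.}
$$

In words, the players eventually behave as if they knew their true regrets (Step 1). Long-run averages are therefore unchanged if all players make one additional move (Step 2). Because a player stays put with probability bounded away from zero, the same is true if he alone makes the additional move (Step 3). In particular, that move gains him nothing on average. Apart from experimentation, his gain is proportional to $G^i$, whose average bounds his regrets (Step 4).

In the proofs we omit the index $i$ where only one player is involved.

• **Proof of Step 1.** Fix $j\ne k$. By the definitions, $C_t(j,k)-D_t(j,k)=\frac1t\sum_{\tau\le t}X_\tau$, where

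$$
X_t:=\left(\frac{p_t(j)}{p_t(k)}\mathbf 1_{\{s^i_t=k\}}-\mathbf 1_{\{s^i_t=j\}}\right)u(k,s^{-i}_t).
$$

Given $h_{t-1}$, the factor in parentheses has mean zero and is independent of $s^{-i}_t$. Hence $\mathbf E[X_t\mid h_{t-1}]=0$. Also $X_1$ is bounded, and for $t\ge2$,

$$
\mathbf E[X_t^2\mid h_{t-1}]\le M^2\left(\frac{p_t(j)^2}{p_t(k)}+p_t(j)\right)\le\frac{M^2}{p_t(k)}\le\frac{M^2m}{\delta}\,t^\gamma .
$$

As $\gamma<1$, the strong law gives $C_t(j,k)-D_t(j,k)\to0$ a.s.

The function $\varphi(x):=\min\{[x]^+/\mu,\,1/(m-1)\}$ is bounded and Lipschitz. Moreover, $\varphi(D_t(j,k))=R_t(j,k)/\mu$, because $2M/\mu<1/(m-1)$. Therefore

$$
\varphi(C_t(j,k))-R_t(j,k)/\mu\to0\quad\text{a.s.}
$$

for each of the finitely many pairs $j\neq k$. Since $\delta_t\to\delta_\infty$, comparing (1) with (2) proves the claim for the probabilities of switching. The claim for the probability of staying follows because both vectors sum to $1$. □

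• **Proof of Step 2.** We have

$$
\begin{aligned}
f(z_t,s_t)&\sim f(z_{t+1},s_{t+1})\\
&\sim f(z_t,s_{t+1})\\
&\sim \mathbf E[f(z_t,s_{t+1})\mid h_t]=\sum_{\sigma\in S}\Big(\prod_{\ell\in N}p^\ell_{t+1}(\sigma^\ell)\Big)f(z_t,\sigma)\\
&\sim (Pf)(z_t,s_t).
\end{aligned}
$$

The first line holds because the differences telescope and $f$ is bounded. The second holds because $f$ is uniformly continuous and $|z_{t+1}(s)-z_t(s)|\le1/(t+1)$ for all $s$. The third is the strong law, applied to bounded differences. The fourth is Step 1, applied to every player. □

• **Proof of Step 3.** Let $g:=P_if-f$, and fix $n\ge1$. Applying Step 2 successively to $g,Pg,P^2g,\dots$ gives $g(z_t,s_t)\sim(P^{n-1}g)(z_t,s_t)$. The operators $P_\ell$ commute and do not increase the norm, so almost surely

$$
\limsup_{t\to\infty}\Big|\frac1t\sum_{\tau\le t}g(z_\tau,s_\tau)\Big|\le\|P^{n-1}g\|\le\|P_i^{n-1}g\|=\|P_i^nf-P_i^{n-1}f\|.\tag{4}
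$$

By (3) we can write $P_i=aI+(1-a)K$, where $K$ is defined like $P_i$ from the stochastic matrices $(\Pi_z-aI)/(1-a)$. In particular, $K$ does not increase the norm. Let $b_r:=\binom nr a^r(1-a)^{n-r}$. The binomial theorem and the identity $\binom{n-1}{r-1}=\frac rn\binom nr$ give

$$
P_i^n=\sum_{r=0}^n b_rK^{n-r},\qquad P_i^{n-1}=\sum_{r=0}^n\frac r{na}\,b_rK^{n-r}.
$$

The distribution $(b_r)$ has mean $na$ and variance $na(1-a)\le na$. By the Cauchy–Schwarz inequality,

$$
\|P_i^nf-P_i^{n-1}f\|\le\|f\|\sum_{r=0}^nb_r\frac{|na-r|}{na}\le\frac{\|f\|}{\sqrt{na}}.
$$

Almost surely, (4) holds for all $n$ at once. Its left side does not depend on $n$, and so it is zero. □

• **Proof of Step 4.** (i) Regard $D_t$ and $R_t$ as vectors indexed by the pairs $j\ne k$, with $D_0=R_0=0$ and $\rho_0=0$. We have

$$
tD_t(j,k)=(t-1)D_{t-1}(j,k)+\mathbf 1_{\{s^i_t=j\}}\big(u(k,s^{-i}_t)-u(s_t)\big).
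$$

Take the scalar product with $R_t$. Since $R_t\cdot D_t=\rho_t$ and $R_t\cdot D_{t-1}\le R_t\cdot R_{t-1}\le(\rho_t+\rho_{t-1})/2$, we obtain

$$
t\rho_t\le\frac{t-1}2(\rho_t+\rho_{t-1})+G(z_t,s_t).
$$

As $\rho_t\ge0$, this implies $t\rho_t-(t-1)\rho_{t-1}\le2G(z_t,s_t)$. Summing over time proves (i).

(ii) Regard $u=u^i$ as an element of $\mathcal C$ that does not depend on $z$. By (2),

$$
(P_iu-u)(z,s)=\sum_{k\ne s^i}\Pi_z(s^i,k)\big(u(k,s^{-i})-u(s)\big)\ \ge\ \frac{1-\delta_\infty}{\mu}\,G(z,s)-2M\delta_\infty .
$$

By Step 3, the time average of the left side along $(z_t,s_t)$ tends to zero a.s. The time average of $G$ therefore has upper limit at most $2\mu M\delta_\infty/(1-\delta_\infty)$, and (ii) follows from (i). □

• **Proof of Theorems 1 and 2.** Regrets are continuous in $z$. By Step 4(ii), almost surely every limit point $z$ of $(z_t)$ satisfies

$$
R^i_z(j,k)^2\le\frac{4\mu^iM^i\delta^i_\infty}{1-\delta^i_\infty}\qquad\text{for all }i\text{ and all }j\ne k.
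$$

In Theorem 2 the right side is zero, so $z$ is a correlated equilibrium. In Theorem 1, choose $\delta_0\in(0,1)$ with $4\mu^iM^i\delta_0/(1-\delta_0)\le\varepsilon^2$ for all $i$. Then $z$ is a correlated $\varepsilon$-equilibrium. In both cases, compactness of $\Delta(S)$ implies that the distance from $z_t$ to the set in question tends to zero. □

*Remark.* Formula (1) was used only in Step 1. The conclusions therefore hold for any procedure with independent randomization that satisfies Step 1, however slow the convergence there. Ordinary regret matching is the case $p^i_{t+1}=\Pi^i_{z_t}(s^i_t,\cdot)$ with $\delta^i_\infty=0$, so Steps 2–4 also prove the Main Theorem of [HM00].
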